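# On the Best Risk Bounds for On-Line Ensembles: Averaging Versus Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—One run of an on-line algorithm on an i.i.d. sample gives a risk bound for an average of its hypotheses, and another for a single hypothesis selected among them. We ask how much better any other data-dependent bound can be, given only the algorithm's learning curve. For sub-Gaussian losses we find the answer, with its leading constant. Plot, against the training size, half the squared standardized gap between a target risk and the learning curve. To first order, the largest ln(1/δ) at which the target can be certified is the *area* under this plot if hypotheses may be averaged. It is the area of the largest *rectangle* under the plot if one hypothesis must be returned. Both values are reached in one pass, and they can differ by a factor ln n. For smooth learning curves we obtain cube-root rates with exact constants, however slowly δ tends to zero. For the 0–1 loss, the rectangle law is exact in relative-entropy form, and the area law holds within a factor π/2 near chance level.**

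***Index Terms*—Data-dependent bounds, learning curves, minimax lower bounds, on-line learning, progressive validation.**

## I. Introduction

A *learning problem* consists of a hypothesis space $\mathcal H$, a real loss $\ell(h,z)$, and a family $\mathcal P$ of distributions on examples $z$. The sample $Z^n=(Z_1,\dots,Z_n)$ is drawn i.i.d. from an unknown $P\in\mathcal P$, and $\mathtt{risk}(h)=\mathbb E\,\ell(h,Z)$. We assume that losses are $\sigma$-sub-Gaussian:

$$\mathbb E\, e^{\lambda(\ell(h,Z)-\mathtt{risk}(h))}\le e^{\lambda^2\sigma^2/2}\qquad\text{for all } h\in\mathcal H,\ P\in\mathcal P,\ \lambda\in\mathbb R .$$

Losses in $[0,1]$ satisfy this with $\sigma=1/2$ under every distribution. The risk of a mixture of hypotheses is the corresponding average of their risks. For convex losses, it bounds the risk of the mean hypothesis.

A *certifier* is any rule, possibly randomized, that maps $Z^n$ to a hypothesis or mixture $\widehat H$ and a number $B$. It is *$\delta$-valid* if

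$$\mathbb P\big(\mathtt{risk}(\widehat H)>B\big)\le\delta\qquad\text{for all }P\in\mathcal P .$$

Every data-dependent risk bound defines a certifier, whether it comes from uniform convergence, PAC-Bayes analysis, compression, stability, or cross-validation.

Cesa-Bianchi, Conconi, and Gentile [1] built two certifiers from the ensemble $H_0,\dots,H_{n-1}$ of an on-line algorithm. The first averages the ensemble and uses the statistic $M_n=\frac1n\sum_t\ell(H_t,Z_{t+1})$, as in progressive validation [2]. The second selects one $H_t$ by its penalized loss on the later examples (see also [3]). Their bounds were sharpened for small losses in [4], [5], and data-driven averages were studied in [6]. As noted in [1], the method applies to any learner, which can be retrained on each prefix of the sample.

This method looks wasteful. It uses one ordering of the data, never evaluates a hypothesis on its own training examples, and ignores the structure of $\mathcal H$. Known impossibility results do not say how much is lost. Gastpar *et al.* [7], [8] exhibit algorithms whose final risk cannot be estimated from their training set, but a certifier may return a different hypothesis. Luo and Barber [9] limit black-box tests of an algorithm's expected risk. Nachum *et al.* [10] bound from below the mean squared error of one estimator, $k$-fold cross-validation.

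In this paper we compare the two on-line certifiers with all others, separately for each learning curve. Suppose that $\mathtt{risk}(H_t)\le r_t$, where $r_t$ is nonincreasing, and that we want a certificate $B<\rho$. Put $a_t=(\rho-r_t)_+/\sigma$ and

$$\mathcal A=\frac12\sum_{t=0}^{n-1}a_t^2,\qquad \mathcal R=\frac12\max_{0\le t<n}\,(n-t)\,a_t^2 . \tag{1}$$

We show that the best confidence that can be guaranteed is given by

$$\ln\frac1\delta\sim\mathcal A\quad\text{for mixtures},\qquad\quad \ln\frac1\delta\sim\mathcal R\quad\text{for single hypotheses}.$$

These laws hold for all curves once $\mathcal A\gg\ln n\ln\ln n$ and $\mathcal R\gg\ln\ln n$, respectively. For smooth curves they hold as soon as $\delta\to0$. A weighted form of $M_n$ achieves the first, and hold-out selection as in [1] achieves the second. The converses, which are our main contribution, allow the certifier full knowledge of the problem and the algorithm, and unlimited computation. Section II proves nonasymptotic forms of the two laws, and Section III derives their consequences.

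## II. Optimal Certificates for On-Line Ensembles

An on-line algorithm is any rule in which $H_t\in\mathcal H$ depends only on $Z^t$. A *profile* is a nonzero sequence $0\le a_0\le\dots\le a_{n-1}$, and its *steps* are its distinct positive values. The algorithm *attains* $a$ under $P$ if, with probability at least $0.9$,

$$\mathtt{risk}(H_t)\le\rho-\sigma a_t\qquad\text{for all $t$ with }a_t>0. \tag{2}$$

A certifier *succeeds* under $P$ if $\mathbb P(B<\rho)\ge1/2$.

For $1\le m\le\infty$, let $L_m(a)$ be the supremum of $\ln(1/\delta)$ over the $\delta\in(0,1]$ with the following property. For every problem and every algorithm there is a $\delta$-valid certifier, returning a mixture of at most $m$ hypotheses, that succeeds under each $P\in\mathcal P$ for which the algorithm attains $a$.

Shifting and scaling the loss shows that $L_m$ does not depend on $\rho$ or $\sigma$. It is nondecreasing in $m$ and in $a$. Let $\mathcal A_m$ be the largest area, as in (1), of a profile $a'\le a$ with at most $m$ steps. Thus $\mathcal A_1=\mathcal R$ and $\mathcal A_\infty=\mathcal A$.

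Achievability follows from the martingale argument of [1], with weights.

*Proposition 1:* For every profile and every $m$, $\ \sqrt{L_m(a)}\ge\sqrt{\mathcal A_m}-1$.

*Proof:* First let $m=\infty$. Let $\widehat H$ give $H_t$ the weight $w_t=a_t/\sum_s a_s$. Put $\tau=\sigma\|w\|_2$ and

$$M=\sum_{t=0}^{n-1}w_t\,\ell(H_t,Z_{t+1}),\qquad B=M+\tau\sqrt{2\ln(1/\delta)} .$$

By successive conditioning, $V=\mathtt{risk}(\widehat H)-M$ satisfies $\mathbb Ee^{\lambda V}\le e^{\lambda^2\tau^2/2}$. Hence each of $\pm V$ is at least $\tau\sqrt{2x}$ with probability at most $e^{-x}$. This proves validity.

On the event (2) we have $\mathtt{risk}(\widehat H)\le\rho-\tau\sqrt{2\mathcal A}$. So, with probability at least $0.9-e^{-1}>1/2$,

$$B<\rho+\tau\sqrt2\,\big(1+\sqrt{\ln(1/\delta)}-\sqrt{\mathcal A}\big),$$

which gives the claim. For finite $m$, take $a'$ achieving $\mathcal A_m$. Apply the same argument to $a'$ and to the algorithm that keeps, throughout each step of $a'$, the hypothesis held at the start of that step. □

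The profile need not be known. One can report the smallest of $K$ such bounds, each computed at level $\delta/K$. For $m=1$ we have $K=n$, and the certificate is

$$\min_{0\le t<n}\left(\frac1{n-t}\sum_{i>t}\ell(H_t,Z_i)+\sigma\sqrt{\frac{2\ln(n/\delta)}{n-t}}\right). \tag{3}$$

For $\sigma=1/2$ this is the penalized empirical risk of [1], with $n$ in place of $n(n+1)$.

For $m=\infty$ only the shape of $a$ matters, so normalize $a_{n-1}=1$. Set to zero the entries below $\sqrt{\epsilon/n}$ and round the others down to powers of $1+\epsilon$. Then shorten each upper level set to a length of the form $\lceil(1+\epsilon)^i\rceil$. This keeps a fraction $1-O(\epsilon)$ of the area. The result is determined by its set of values and its set of lengths, so $\ln K=O(\epsilon^{-1}\ln(n/\epsilon))$.

For the converses we draw $P$ from a finitely supported prior. We write $Q$ for the joint law of $P$, the sample, and any randomization.

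*Lemma 2:* Fix a problem, an algorithm, and a prior. Suppose that (2) has $Q$-probability at least $0.98$, and that every $\delta$-valid certifier using at most $m$ hypotheses has $Q(B<\rho)\le0.35$. Then $L_m(a)\le\ln(1/\delta)$.

*Proof:* By Markov's inequality, the distributions under which $a$ is not attained have prior mass at most $0.2$. Those under which a given certifier succeeds have mass at most $0.7$. Some $P$ lies in neither set. The same holds for every smaller $\delta$. □

For the rest of this section we take $\rho=0$ and $\sigma=1$.

### A. The Area Law for Averages

The *Gaussian problem* has $Z\sim\mathcal N(\theta,\mathrm{Id})$, hypotheses $w$ in the Euclidean unit ball, and $\ell(w,z)=-\langle w,z\rangle$. Thus $\mathtt{risk}(w)=-\langle w,\theta\rangle$. Given a prior on $\theta$, let $\Lambda_t$ be the log-likelihood ratio of $Z^t$ under $Q$ against $\theta=0$.

When $\theta=0$ every mixture has risk zero, so a $\delta$-valid certifier reports $B<0$ with probability at most $\delta$. By a change of measure,

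$$Q(B<0)\le Q(\Lambda_n>x)+e^x\delta .$$

Taking $\delta=e^{-x-2}$ in Lemma 2, we get, for $x\ge0$,

$$Q\big(\forall t:\ \langle H_t,\theta\rangle\ge a_t\big)\ge0.98,\quad Q(\Lambda_n>x)\le0.2\quad\Longrightarrow\quad L_\infty(a)\le x+2. \tag{4}$$

We therefore need a prior that permits a prescribed learning curve and gives no further evidence against $\theta=0$. Evidence is classically expressed as an area under an estimation curve [11], [12]. Here we need the inverse construction, and we need control in probability.

A known way to produce one step of height $b$ at time $n-p$ is to hide a direction among exponentially many orthogonal ones (see, e.g., [13]). But then $\Lambda_n$ fluctuates by about $b\sqrt n$, which can be far larger than the target $pb^2/2$. We remove this dependence on $n$ by using the sparse mixtures of Ingster [14] as an exponential change of time. The normal limit below is of the type studied in [14]. The lemma is proved in the Appendix.

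*Lemma 3:* Fix $n$ and $c,\lambda>0$, and put $I(t)=c(e^{\lambda t}-1)$. Let $\theta\in\mathbb R^N$ have independent coordinates, equal to $\sqrt\lambda$ with probability $\sqrt{c/N}$ and to zero otherwise. There are unit vectors $W_t=W_t(Z^t)$ such that, for each $0\le t\le n$, under $Q$ and as $N\to\infty$,

$$\Lambda_t\Rightarrow\mathcal N\big(I(t)/2,\ I(t)\big),\qquad \langle W_t,\theta\rangle\to\sqrt{I'(t)}\ \text{ in probability}.$$

Given an integer $1\le p\le n$ and $b,\eta>0$, we shall take $\lambda=\eta/p$ and choose $c$ so that $I'(n-p)=b^2$. With $E=pb^2/2$, this gives

$$I(n)\le\frac{2Ee^\eta}{\eta},\qquad I(n)-I(n-p)=2E\,\frac{e^\eta-1}{\eta}. \tag{5}$$

Steps are combined by superposition, as in [15]. A profile with $k$ steps can be written as

$$a_t^2=\sum_{j=1}^k b_j^2\,\mathbf 1\{t\ge n-p_j\},\qquad\text{so that}\quad \mathcal A=\sum_{j=1}^kE_j,\quad E_j=p_jb_j^2/2 .$$

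Give each $j$ its own block of coordinates, with independent priors. Then $\Lambda_n$ is the sum of the log-likelihood ratios of the blocks. Suppose that block $j$ supplies, from $Z^{n-p_j}$, a unit vector $W^{(j)}$ with $\langle W^{(j)},\theta\rangle\ge b_j$. Then

$$H_t=\frac1{a_t}\sum_{j:\ t\ge n-p_j}b_jW^{(j)} \tag{6}$$

is a unit vector with $\langle H_t,\theta\rangle\ge a_t$. When $a_t=0$ we set $H_t=0$.

Our first converse needs no condition on the profile.

*Theorem 4:* For every $n$ and every profile,

$$\sqrt{\mathcal A}-1\ \le\ \sqrt{L_\infty(a)}\ \le\ \sqrt{e\mathcal A}+\sqrt2 .$$

*Proof:* The lower bound is Proposition 1. For the upper bound, build block $j$ from Lemma 3 and (5), with $p=p_j$, $b=(1+\epsilon)b_j$, and $\eta=1$. As $N\to\infty$, the algorithm (6) satisfies (2) with probability tending to one. Also $\Lambda_n\Rightarrow\mathcal N(\mu,2\mu)$, where $0<\mu\le(1+\epsilon)^2e\mathcal A$. A standard normal variable exceeds $1$ with probability less than $0.2$. So (4) gives

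$$L_\infty(a)\le\mu+\sqrt{2\mu}+2\le(\sqrt\mu+\sqrt2)^2 .$$

Let $\epsilon\to0$. □

The factor $e$ arises because an exponential curve is a poor cover for a step. To remove it we take $\eta$ small, so that the curve is almost flat after time $n-p$. The evidence gathered before that time is then cancelled by hiding the block among decoys. Define

$$F_\beta(E)=E+8\beta^{1/3}E^{2/3}+10\beta .$$

*Lemma 5:* Let $1\le p\le n$, $b>0$, and $\beta\ge1$. In some finite dimension there are a finitely supported prior and a unit vector $W=W(Z^{n-p})$ such that

$$Q\big(\langle W,\theta\rangle<b\big)\le2e^{-\beta},\qquad Q\big(\Lambda_n>F_\beta(pb^2/2)\big)\le2e^{-\beta}.$$

*Proof:* Put $t=n-p$, $E=pb^2/2$, and $\eta=\min\{1,(\beta/E)^{1/3}\}$, and choose $c,\lambda$ as in (5). Let

$$s=I(t)/2-\sqrt{2\beta I(t)},\qquad K=\lceil e^{s-\beta}\rceil .$$

Take $K$ copies of $\mathbb R^N$. In one copy, chosen uniformly, draw the parameter as in Lemma 3. In the others, the decoys, set it to zero. Let $\Lambda^i_t$ be the statistic $\Lambda_t$ of Lemma 3 computed in copy $i$. The learner picks the copy with the largest $\Lambda_t^i$ and returns that copy's vector $W_t$. Below, $o(1)$ refers to $N\to\infty$.

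If $t=0$, then $K=1$ and the choice is correct. Otherwise, by Lemma 3, the true copy has $\Lambda^i_t\le s$ with probability at most $\frac12e^{-\beta}+o(1)$. A decoy has $\mathbb Ee^{\Lambda_t^i}=1$, so some decoy exceeds $s$ with probability at most $(K-1)e^{-s}\le e^{-\beta}$. Hence, for each fixed $\epsilon>0$,

$$Q\big(\langle W,\theta\rangle<b/(1+\epsilon)\big)\le\tfrac32e^{-\beta}+o(1).$$

The likelihood ratio of the whole sample is $e^{\Lambda_n}=K^{-1}\sum_ie^{\Lambda_n^i}$. By Markov's inequality, the decoys contribute at most $e^\beta$, except with probability $e^{-\beta}$. Except with probability $\frac12e^{-\beta}+o(1)$, the true copy contributes at most

$$\exp\Big(\tfrac12I(n)+\sqrt{2\beta I(n)}-s+\beta\Big).$$

Outside these two events, (5) and $\eta\le1$ give

$$\begin{aligned}\Lambda_n&\le\ln2+\beta+\tfrac12\big(I(n)-I(t)\big)+2\sqrt{2\beta I(n)}\\ &\le\ln2+\beta+E+\eta E+7\sqrt{\beta E/\eta}.\end{aligned}$$

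The last two terms sum to $8\beta^{1/3}E^{2/3}$ if $E\ge\beta$, and to at most $8\beta$ otherwise. Thus $\Lambda_n\le F_\beta(E)-(\beta-\ln2)$.

To finish, run the construction with $(1+\epsilon)b$ in place of $b$. For small $\epsilon$, the slack $\beta-\ln 2>0$ absorbs the change in $F_\beta$. Then take $N$ large. □

We can now prove the area law. Its error term does not involve $n$.

*Theorem 6:* If $a$ has $k$ steps and $\beta=\ln(100k)$, then

$$L_\infty(a)\le\mathcal A+8(k\beta)^{1/3}\mathcal A^{2/3}+10k\beta+2 .$$

*Proof:* Build block $j$ from Lemma 5 with parameters $p_j,b_j,\beta$, and use the algorithm (6). It violates (2) with probability at most $2ke^{-\beta}=0.02$. Except with probability $0.02$, we also have

$$\Lambda_n\le\sum_jF_\beta(E_j)\le F_{k\beta}(\mathcal A),$$

since $\sum_jE_j^{2/3}\le k^{1/3}\mathcal A^{2/3}$ by Hölder's inequality. Apply (4). □

### B. The Rectangle Law for Single Hypotheses

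For selection we control the fluctuations in a different way. We plant a very large number of good hypotheses, but make them so rare that only the luckiest can be recognized. The evidence for the luckiest is then sharply concentrated.

*Theorem 7:* If $a$ has $k$ steps and $\beta=\ln(100k)$, then

$$L_1(a)\le\big(\sqrt{\mathcal R}+\sqrt{2\beta}\big)^2+2 .$$

*Proof:* The space $\mathcal H$ is finite and consists of one group of hypotheses for each step. An example lists the losses of all hypotheses, and these losses are independent. Put $\eta=\sqrt{2\beta/\mathcal R}$.

Consider the step beginning at time $t$. A hypothesis in its group is either *bad*, with losses $\mathcal N(0,1)$, or *good*, with losses $\mathcal N(-a_t,1)$. Let $S_u$ be the log-likelihood ratio of good against bad for its first $u$ losses. With $d=a_t^2/2$ we have

$$\ln\mathbb E_{\rm good}\,e^{\eta S_1}\le\eta(1+\eta)d,\qquad (n-t)d\le\mathcal R. \tag{7}$$

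Let $G(s)=\mathbb P_{\rm good}(S_t\ge s)$. The function $e^{\eta s}G(s)$ is upper semicontinuous and vanishes at $\pm\infty$, so it has a maximizer $s_0$. Therefore

$$G(s_0+y)\le G(s_0)e^{-\eta y}\qquad\text{for all real }y. \tag{8}$$

Define $q$ by $q/(1-q)=e^{2\beta-s_0}$. Give the group $N=\lceil\beta/(qG(s_0))\rceil$ members, each good independently with probability $q$. Then $\beta\le NqG(s_0)\le2\beta$.

At time $t$ the algorithm switches to the member with the largest $S_t$, and keeps it until the next step. The probability that no good member has $S_t\ge s_0$ is at most $e^{-\beta}$. By a change of measure, the probability that some bad member has $S_t\ge s_0$ is at most

$$N(1-q)e^{-s_0}G(s_0)=NqG(s_0)e^{-2\beta}\le2\beta e^{-2\beta}\le e^{-\beta}.$$

Summing over the groups shows that (2) has $Q$-probability at least $0.98$.

Given the whole sample, the posterior log-odds that a member is good are $O=S_n+2\beta-s_0$. Set

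$$x=2\beta+(1+\eta)\mathcal R+2\beta/\eta=\big(\sqrt{\mathcal R}+\sqrt{2\beta}\big)^2 .$$

Conditioning on $S_n-S_t$ and using (8) and (7), we obtain

$$\mathbb P_{\rm good}(O>x)\le G(s_0)\,e^{-\eta(x-2\beta)}\,\mathbb E_{\rm good}\,e^{\eta(S_n-S_t)}\le G(s_0)e^{-2\beta}.$$

So the probability that any good hypothesis, in any group, has $O>x$ is at most $2k\beta e^{-2\beta}\le0.01$.

Now consider a $\delta$-valid certifier, and let $\widehat O$ be the log-odds of its output $\widehat H$. Bad hypotheses have risk zero, so $Q(B<0,\ \widehat H\text{ bad})\le\delta$. Conditioning on the sample and the certifier's randomization gives

$$Q\big(B<0,\ \widehat H\text{ good},\ \widehat O\le x\big)\le e^x\,Q\big(B<0,\ \widehat H\text{ bad}\big)\le e^x\delta .$$

Thus $Q(B<0)\le(1+e^x)\delta+0.01$. For $\delta=e^{-x-2}$ this is below $0.35$, and Lemma 2 applies. □

Between the two laws, the best staircase with $m$ steps determines $L_m$ within a factor of four, to first order.

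*Theorem 8:* Let $k=1+\lfloor\log_2n\rfloor$ and $\beta=\ln(100k)$. For every profile and every finite $m$,

$$L_m(a)\le F_{m\beta}(4\mathcal A_m)+m\beta .$$

*Proof:* For $0\le j<k$ put $b_j=a_{n-2^j}$, $p_j=\min\{2^{j+1},n\}$, and $E_j=p_jb_j^2/2$. For each $j$ with $b_j>0$, take an independent block from Lemma 5. Let $\mathcal H$ be the *union* of the unit balls of these blocks. When $2^j\le n-t<2^{j+1}$, the algorithm plays the vector of block $j$, or zero if $b_j=0$. Then (2) has probability at least $0.98$.

Let $J$ be a nonempty set of at most $m$ blocks. The profile $\max_{j\in J}b_j\mathbf 1\{t\ge n-2^j\}$ lies below $a$ and has at most $m$ steps. It is at least $b_j$ on the disjoint ranges $2^{j-1}<n-t\le2^j$, $j\in J$. Hence $\sum_{j\in J}E_j\le4\mathcal A_m$. Outside one event of probability $0.02$, the log-likelihood ratios of the blocks in every such $J$ therefore sum to at most $x=F_{m\beta}(4\mathcal A_m)$.

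A mixture of $m$ hypotheses is supported on one of at most $k^m$ sets $J$. Its risk is zero when the blocks of $\theta$ in $J$ vanish. Changing measure in those blocks only, we get $Q(B<0)\le0.02+k^me^x\delta$. Lemma 2 gives $L_m(a)\le x+m\ln k+2\le x+m\beta$. □

## III. Applications

We first remove the number of steps from the statements.

*Corollary 9:* Consider any sequence of profiles with $n\to\infty$. If $\mathcal A/(\ln n\ln\ln n)\to\infty$, then $L_\infty/\mathcal A\to1$. If $\mathcal R/\ln\ln n\to\infty$, then $L_1/\mathcal R\to1$.

*Proof:* Fix $\epsilon>0$. Group the times by the value of $\lfloor\log_{1+\epsilon}(n-t)\rfloor$, and raise $a$ on each group to its maximum there. The new profile has at most $1+\log_{1+\epsilon}n$ steps. Each upper level set grows by a factor of at most $1+\epsilon$, and hence so do $\mathcal A$ and $\mathcal R$. Apply Theorems 6 and 7 to the new profile, and let $\epsilon\to0$ after $n\to\infty$. Proposition 1 gives the matching lower bounds. □

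Since $a_t^2/2\le\mathcal R/(n-t)$, we always have $\mathcal R\le\mathcal A\le(1+\ln n)\mathcal R$. The profile $a_t^2=2R/(n-t)$ shows that the logarithmic gap occurs. It has $\mathcal A\ge R\ln n$ and $\mathcal A_m\le mR$.

For $R=1$, an average can always be certified with $\delta=n^{-1+o(1)}$. By Theorem 7 and the rounding above, there are problems on which no single hypothesis can be certified with $\delta$ below $(\ln n)^{-2-o(1)}$. For $R\ge\ln\ln n$, Theorem 8 shows that $\Omega(\ln n)$ hypotheses must be averaged to guarantee a constant fraction of the area.

We turn to learning curves of a fixed shape. Let $f:[0,1]\to\mathbb R$ be nonincreasing, with left derivative $f'(1)=-\kappa<0$. Suppose that, with probability at least $0.9$, we have $\mathtt{risk}(H_t)\le f(t/n)$ for all $t$. Let $g_m$ be the infimum of the $g$ for which every problem and algorithm admit a $\delta$-valid certifier, using at most $m$ hypotheses, with $\mathbb P(B<f(1)+g)\ge1/2$ whenever this supposition holds.

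*Corollary 10:* If $n\to\infty$, $\delta\to0$, and $\ln(1/\delta)=o(n)$, then

$$g_\infty\sim\left(\frac{6\,\kappa\sigma^2\ln(1/\delta)}{n}\right)^{1/3},\qquad g_1\sim\left(\frac{27\,\kappa\sigma^2\ln(1/\delta)}{2n}\right)^{1/3}.$$

For fixed $\delta\le0.1$, both are of order $n^{-1/3}$.

*Proof:* Take $\rho=f(1)+g$, where $g$ is a constant multiple of $(\ln(1/\delta)/n)^{1/3}$. Then $g\to0$ and $ng\to\infty$. The profile $a_t=(\rho-f(t/n))_+/\sigma$ has support of length $\sim ng/\kappa$, and $\sigma a_{n-u}=(g-\kappa u/n)_++o(g)$ uniformly in $u$. Hence

$$\mathcal A\sim\frac{ng^3}{6\kappa\sigma^2},\qquad\mathcal R\sim\frac{2ng^3}{27\kappa\sigma^2}.$$

Proposition 1 gives the upper bounds on $g_m$.

For the lower bounds, round $a$ up to multiples of $g/(\sigma k)$. This leaves at most $k$ steps and changes $\mathcal A$ and $\mathcal R$ by a factor $1+O(1/k)$. Use the constructions of Theorems 6 and 7, and let $k\to\infty$ after $n\to\infty$. In these constructions the risk is at most $\rho\le f(t/n)$ whenever $a_t=0$, so the whole curve $f$ is respected. For fixed $\delta$, use Theorem 4 and $\ln10>2$. □

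Thus, for a smooth curve, averaging multiplies the achievable $\ln(1/\delta)$ by $9/4$.

Finally, we consider binary classification with the 0–1 loss, where $\mathcal P$ contains all distributions. Let $\mathrm{kl}$ denote the binary relative entropy. Fix $\frac12\ge\rho\ge r_0\ge\dots\ge r_{n-1}>0$. Define $L_1^{01}$ in the same way as $L_1$, over classification problems, with (2) replaced by "$\mathtt{risk}(H_t)\le r_t$ whenever $r_t<\rho$."

*Theorem 11:* Suppose that $r$ takes $k\ge1$ distinct values below $\rho$. Put $\beta=\ln(100k)$ and $\mathcal K=\max_t\,(n-t)\,\mathrm{kl}(r_t\|\rho)$. Then

$$\mathcal K-2\sqrt{\mathcal K}\ \le\ L_1^{01}\ \le\ \big(\sqrt{\mathcal K}+\sqrt{2\beta}\big)^2+2 .$$

*Proof:* Fix $t$ with $r_t<\rho$. Let the good and bad laws be Bernoulli with means $r_t$ and $\rho$, and let $d=\mathrm{kl}(r_t\|\rho)$. The function $\phi(\eta)=\ln\mathbb E_{\rm good}e^{\eta S_1}$ has $\phi(-1)=\phi(0)=0$ and $\phi'(0)=d$.

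Its second derivative is proportional to $v(1-v)$, where $v$ is the mean of the tilted Bernoulli law. This mean decreases from $\rho\le1/2$ as $\eta$ increases from $-1$, so $\phi''$ is nonincreasing on $[-1,\infty)$. Taylor's formula on $[-1,0]$ now gives $\phi''(0)\le2d$. Consequently $\phi(\eta)\le\eta(1+\eta)d$ for $\eta\ge0$.

This is (7) with $\mathcal K$ in place of $\mathcal R$, so the proof of Theorem 7 gives the upper bound. To realize its losses in classification, take a uniform label in $\{-1,1\}$. Let each coordinate of the instance be an independently flipped copy of the label, and let the hypotheses be the coordinates.

For the lower bound, assume $L=\mathcal K-2\sqrt{\mathcal K}\ge0$, and let $t$ achieve $\mathcal K$. Let $\hat r$ be the error rate of $H_t$ on the last $p=n-t$ examples. By the Chernoff bound,

$$B=\max\{v\in[\hat r,1]:\ p\,\mathrm{kl}(\hat r\|v)\le L\}$$

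is an $e^{-L}$-valid bound for $H_t$. The log-likelihood ratio of these $p$ losses is $S=p\,\mathrm{kl}(\hat r\|\rho)-p\,\mathrm{kl}(\hat r\|r_t)$. It is decreasing in $\hat r$ and negative at $\hat r=\rho$. Hence $S>L$ implies $B<\rho$.

If $\mathtt{risk}(H_t)=r_t$, then $S$ has mean $\mathcal K$ and variance at most $2\mathcal K$. By Cantelli's inequality, $S>L$ with probability at least $2/3$. A smaller risk only increases this probability. The certifier therefore has $B<\rho$ with probability at least $0.9\cdot\frac23>\frac12$. □

For $\rho=1/2$ and $r_{n-1}\to1/2$, we have $\mathcal K\sim\mathcal R$ with $\sigma=1/2$. So when $\ln(1/\delta)\gg\ln n$, the selection rule (3) is optimal, including its constant, among all data-dependent bounds for a single member of $\mathcal H$.

The area law transfers to linear classifiers. In the Gaussian problem, let $Y$ be an independent uniform sign and let $X=YZ$. The likelihood ratios are unchanged. For a unit vector $w$, the classifier $\mathrm{sgn}\langle w,X\rangle$ has error $\Phi(-\langle w,\theta\rangle)$, where $\Phi$ is the standard normal distribution function. When $\theta=0$, *every* classifier has error $1/2$.

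The converses in Theorems 4 and 6 therefore hold at level $\rho=1/2$ with $a_t=\Phi^{-1}(1-r_t)$, even for certifiers that may return any classifier whatsoever. Proposition 1 applies with $a_t=1-2r_t$. The ratio of the two areas tends to $\pi/2$ as $r_{n-1}\to1/2$.

## IV. Conclusion and Open Problems

Given only a learning curve, one on-line pass certifies, to first order, as much as any method can. Other techniques can do substantially better only by using further properties of the problem or the algorithm. Averaging and selection obey different laws, and the difference remains under unlimited computation.

Several constants remain undetermined. Our area law is sharp in terms of the sub-Gaussian parameter, but for the 0–1 loss we have located its constant only between $1$ and $\pi/2$, and only near chance level. We do not know whether the factor $e$ in Theorem 4 is needed for profiles with many weak steps, nor the exact first-order value of $L_m$ for $1<m<\infty$.

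Our hard problems also have very large dimension. It would be interesting to know whether the same laws govern the kernel Perceptron algorithms of [1].

## Appendix
## Proof of Lemma 3

Put $q=\sqrt{c/N}$ and $v=e^{\lambda t}-1$. For $j=1,\dots,N$ let

$$U_j=\exp\Big(\sqrt\lambda\sum_{i\le t}Z_{i,j}-\lambda t/2\Big),$$

and set $W_t=U/\|U\|$. Under $Q$ the pairs $(\theta_j,U_j)$ are i.i.d.

Given $\theta_j=0$, the variable $U_j$ is lognormal with mean $1$ and second moment $e^{\lambda t}$. Given $\theta_j=\sqrt\lambda$, its law is tilted by the factor $U_j$, so its mean is $e^{\lambda t}$. Each moment of $U_j$ is therefore bounded uniformly in $N$, and

$$\begin{gathered}\mathbb E(U_j-1)=qv,\qquad \mathbb E(U_j-1)^2\to v,\qquad\mathbb EU_j^2\to e^{\lambda t},\\ \mathbb E\,\theta_jU_j=q\sqrt\lambda\,e^{\lambda t},\qquad\mathbb E(\theta_jU_j)^2=O(q).\end{gathered}$$

By Chebyshev's inequality, $N^{-1/2}\langle U,\theta\rangle\to\sqrt{c\lambda}\,e^{\lambda t}$ and $N^{-1}\|U\|^2\to e^{\lambda t}$ in probability. Hence $\langle W_t,\theta\rangle\to\sqrt{c\lambda e^{\lambda t}}=\sqrt{I'(t)}$.

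Next, $\Lambda_t=\sum_j\ln(1+\xi_j)$ with $\xi_j=q(U_j-1)$. For $t=0$ this is zero, so let $t>0$. For large $N$ we have $\xi_j\ge-1/2$, and therefore

$$\big|\ln(1+\xi_j)-\xi_j+\xi_j^2/2\big|\le|\xi_j|^3 .$$

Moreover, $\sum_j\mathbb E|\xi_j|^3=O(N^{-1/2})$. Lyapunov's central limit theorem gives $\sum_j\xi_j\Rightarrow\mathcal N(cv,cv)$, and Chebyshev's inequality gives $\sum_j\xi_j^2\to cv$ in probability. Since $cv=I(t)$, we conclude that $\Lambda_t\Rightarrow\mathcal N(I(t)/2,I(t))$. □
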